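\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Arg}{Arg}

\begin{document}

\title{How pre-maximal $p$-monotonicity depends on $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

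\begin{abstract}
An operator is pre-maximal $p$-monotone when it has exactly one maximal $p$-monotone extension. We study how this property varies with $p$. First we characterize it for subsets of a maximal monotone, $(p+1)$-monotone operator with open domain and range in a reflexive space. In finite dimension the criterion is combinatorial: every corner of the graph must be spanned by an alternating walk with at most $2p-1$ edges. Next we show that, for cyclically monotone operators in the plane, pre-maximality can start at any order $1,2,\ldots,\infty$, whereas for linear ones, in any Banach space, it can start only at order $1$ or $2$. Lastly, for finite $q<p$, we prove that pre-maximality passes from order $q$ to order $p$ for all $p$-monotone operators if, and only if, $q=1$.
\end{abstract}

\section{Introduction and definitions}

Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$. An operator $T:X\tos X^*$ is regarded as a non-empty subset of $X\times X^*$, with projections $\dom(T)$ and $\ran(T)$. For $z=(x,x^*)$ and $w=(y,y^*)$ we write
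\[
\|z\|=\max\{\|x\|,\|x^*\|\},\qquad \Pi(z)=\inner{x}{x^*},\qquad [z,w]=\inner{x}{y^*}+\inner{y}{x^*}.
\]
A \emph{cycle of length $m\geq1$} is a sequence $\gamma=((x_i,x_i^*))_{i=1}^m$, with indices read modulo $m$. Its \emph{sum} is
\[
S(\gamma)=\sum_{i=1}^m\inner{x_{i+1}-x_i}{x_i^*}.
\]
The sum does not change if the terms are shifted cyclically, if they are all translated by one vector, or if a term is written twice in a row. The cycle obtained by placing $w$ in front of $\gamma$ is denoted by $(w,\gamma)$.

Let $p\in\N\cup\{\infty\}$, where $\N=\{1,2,\ldots\}$ and $\infty+1=\infty$. The operator $T$ is \emph{$p$-monotone} if $S(\gamma)\leq0$ for every cycle in $T$ of length at most $p+1$. The cases $p=1$ and $p=\infty$ are monotonicity and cyclic monotonicity. The \emph{Fitzpatrick function of order $p$}~\cite{BBBRW} and the \emph{$p$-polar}~\cite{BC} of $T$ are
\[
\F_{T,p}(w)=\Pi(w)+\sup_\gamma S(w,\gamma),\qquad T^{\mu_p}=\{\F_{T,p}\leq\Pi\},
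\]
where $\gamma$ runs over the cycles in $T$ of length at most $p$. The function $\F_{T,p}$ is convex and lower semicontinuous, and it increases with $T$ and with $p$. We omit the index when $p=1$, and we set
\[
G_T(w)=\F_T(w)-\Pi(w)=\sup_{z\in T}\,-\Pi(w-z).
\]
If $M$ is maximal monotone then $G_M\geq 0$, with equality exactly on $M$.

Following Bueno and Cotrina~\cite{BC}, we call $T$ \emph{pre-maximal $p$-monotone} if both $T$ and $T^{\mu_p}$ are $p$-monotone. The $p$-polar of a $p$-monotone operator is the union of its maximal $p$-monotone extensions, so this means that there is only one such extension. The case $p=1$ is due to Mart\'inez-Legaz and Svaiter~\cite{MLS}. By Rockafellar's theorem~\cite{R70}, the maximal cyclically monotone operators are the subdifferentials of proper lower semicontinuous convex functions; they are maximal monotone, and they determine the function up to a constant. Thus the case $p=\infty$ expresses the uniqueness of a convex potential.

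One operator may be $p$-monotone for many values of $p$, and we ask \emph{for which of them it is pre-maximal}. The only result on this question that we know of is \cite[Corollary~3.8]{BC}: if a linear $p$-monotone operator with closed domain is pre-maximal $q$-monotone, with $q<p$, then it is pre-maximal $p$-monotone.

Our main results, Theorems~\ref{teo:main} and~\ref{teo:finite}, identify what is gained by raising the order: it amounts to adding to $T$ certain points produced by cycles whose sums are zero, or tend to zero. In Section~\ref{sec:cyclic} we find all the possible sets of orders for cyclically monotone operators, nonlinear and linear. In Section~\ref{sec:raising} we show that the corollary just quoted holds for arbitrary operators when $q=1$, and fails in the plane whenever $2\leq q<p<\infty$.

\section{The ties of an operator}

Given a cycle $\gamma=((x_i,x_i^*))_{i=1}^m$, let $e(\gamma)=(x_1,x_m^*)$. A direct computation, also used in \cite[Proposition~2.6]{BC21}, gives
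\begin{equation}\label{eq:insert}
S(w,\gamma)=S(\gamma)-\Pi(w-e(\gamma)).
\end{equation}
We say that $z$ is a \emph{$p$-tie} of $T$ if there are cycles $\gamma_k$ in $T$, of length at most $p$, such that
\[
\|e(\gamma_k)-z\|\to0\qquad\text{and}\qquad S(\gamma_k)\to0.
\]
The name reflects that $S(\gamma)=0$ when pairing each $x_i^*$ with $x_{i+1}$ gives the same total as pairing it with $x_i$. The $p$-ties form a closed set $T^{[p]}$, which increases with $p$, and $T^{[1]}=\overline T$.

Suppose now that $T\subset M$ and $z=(x,x^*)\in M$. A \emph{chain for $z$} is a cycle $\gamma$ in $T$ such that $e(\gamma)=z$ and $(x_{i+1},x_i^*)\in M$ for all $i$. If $M$ is seen as a bipartite graph between $\dom(M)$ and $\ran(M)$, a chain of length $m$ is a walk
\[
x=x_1,\ x_1^*,\ x_2,\ x_2^*,\ \ldots,\ x_m,\ x_m^*=x^*
\]
with $2m-1$ edges, whose odd-numbered edges belong to $T$.

For $p=1$, the first item below is an observation of Brezis and Haraux~\cite{BH}.

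\begin{lemma}\label{lem:basic}
Let $M:X\tos X^*$ be an operator and let $\gamma=((x_i,x_i^*))_{i=1}^m$ be a cycle in $M$.
\begin{enumerate}
\item If $M$ is $(p+1)$-monotone then $\F_{M,p}$ is finite on $\dom(M)\times\ran(M)$.
\item If $M$ is $m$-monotone then $G_M(x_{i+1},x_i^*)\leq-S(\gamma)$ for all $i$.
\item If $M$ is $m$-monotone and maximal monotone, then $S(\gamma)=0$ if, and only if, $(x_{i+1},x_i^*)\in M$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}\quad
\begin{enumerate}
\item Let $w=(y,y^*)$, with $(y,u^*),(v,y^*)\in M$. If $m\leq p$ then
\[
0\geq S\big((y,u^*),(v,y^*),\gamma\big)=S(w,\gamma)-\inner{v-y}{y^*-u^*},
\]
which bounds $S(w,\gamma)$ independently of $\gamma$.
\item By \eqref{eq:insert}, $-\Pi(w-e(\gamma))\leq-S(\gamma)$ for all $w\in M$. This is the case $i=m$, and the others follow by shifting $\gamma$.
\item Item {\it 2} gives the direct implication. Conversely, the points $(x_{i+1},x_i^*)$, listed in decreasing order of $i$, form a cycle with sum $-S(\gamma)$. If they lie in $M$, both $S(\gamma)$ and $-S(\gamma)$ are non-positive.\qedhere
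\end{enumerate}
\end{proof}

\begin{proposition}\label{pro:ties}
Let $M$ be maximal monotone and $p$-monotone, and let $T\subset M$.
\begin{enumerate}
\item $T^{[p]}\subset M\subset T^{\mu_p}\subset(T^{[p]})^\mu$.
\item Every point of $M$ that has a chain of length at most $p$ lies in $T^{[p]}$.
\item $T$ is pre-maximal $p$-monotone if, and only if, $T^{\mu_p}=M$. This happens when $T^{[p]}$ is pre-maximal monotone, and also when $T$ is pre-maximal $q$-monotone for some $q\leq p$.
\end{enumerate}
\end{proposition}
\begin{proof}
The inclusion $M\subset T^{\mu_p}$ holds because $M$ is $p$-monotone. Passing to the limit in \eqref{eq:insert}, we get $\Pi(w-z)\geq0$ for $w\in T^{\mu_p}$ and $z\in T^{[p]}$. This gives the last inclusion in {\it 1}, and also $T^{[p]}\subset M^\mu=M$. Item {\it 2} follows from Lemma~\ref{lem:basic}, item {\it 3}. Finally, $T^{\mu_p}$ contains $M$, so it equals $M$ as soon as it is monotone; and it is contained in both $(T^{[p]})^\mu$ and $T^{\mu_q}$.
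\end{proof}

Chains are related to graph spanners, and the greedy construction of Alth\"ofer et al.~\cite{ADDJS} shows how many points a higher order allows us to discard.

\begin{corollary}
Let $p\in\N$ and let $T\subset M$ be as in Proposition~\ref{pro:ties}, with $T$ pre-maximal monotone. Let $E\subset T$ be finite and $n=|\dom(E)|+|\ran(E)|$. Then there is $E'\subset E$, with at most $n^{1+1/p}+n$ points, such that $T'=(T\setminus E)\cup E'$ is pre-maximal $p$-monotone.
\end{corollary}
\begin{proof}
Let $E'$ be a maximal subgraph of the bipartite graph $E$ with girth greater than $2p$. The estimate on $|E'|$ is the classical bound for such graphs. The ends of each edge of $E$ are joined in $E'$ by a path with at most $2p-1$ edges. Hence $T\subset(T')^{[p]}\subset M$, and Proposition~\ref{pro:ties} applies.
\end{proof}

\section{On pre-maximality in reflexive spaces}

In this section $X$ is reflexive, and $X\times X^*$ is identified with its dual through $[\cdot,\cdot]$. We will use three classical facts. A monotone operator is locally bounded at the interior points of its domain~\cite{Ph}. A lower semicontinuous convex function on a reflexive space is continuous on the interior of its domain, and Fr\'echet differentiable on a dense subset of that interior~\cite{Ph}. Lastly, if $M$ is maximal monotone, then for each $w$ there is $z\in M$ with $\|w-z\|^2=-\Pi(w-z)$; this is Rockafellar's surjectivity theorem in the form given in~\cite{Si}. In particular,
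\begin{equation}\label{eq:BR}
\text{for each $w$ there is $z\in M$ with }\|w-z\|^2\leq G_M(w).
\end{equation}

\begin{lemma}\label{lem:coercive}
Let $M$ be monotone, with open domain and range.
\begin{enumerate}
\item If $x^*\in\ran(M)$, there are $\delta,C>0$ such that $G_M(y,y^*)\geq\delta\|y\|-C$ whenever $\|y^*-x^*\|\leq\delta$.
\item If $x\in\dom(M)$, there are $\delta,C>0$ such that $G_M(y,y^*)\geq\delta\|y^*\|-C$ whenever $\|y-x\|\leq\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\delta,R>0$ so that $M^{-1}$ has non-empty values, bounded by $R$, on the closed ball of radius $2\delta$ around $x^*$. Let $d^*$ be a unit functional with $\inner{y}{d^*}=\|y\|$, and take $u\in M^{-1}(y^*+\delta d^*)$. Then $G_M(y,y^*)\geq\delta\inner{y-u}{d^*}\geq\delta\|y\|-\delta R$. Item {\it 2} is item {\it 1} for $M^{-1}$.
\end{proof}

We call $z\in M$ \emph{exposed} if there is $w\in X\times X^*$ such that every minimizing sequence of $\Pi(w-\cdot)$ on $M$ converges in norm to $z$. In this case $z$ is the unique minimizer, and we say that $w$ exposes $z$. Let $\Exp(M)$ be the set of exposed points. Note that
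\[
\F_M=\sup_{z\in M}A_z,\qquad\text{where }A_z(w)=[z,w]-\Pi(z)=\Pi(w)-\Pi(w-z).
\]
The next lemma follows the usual way of recovering a convex function from strongly exposed points. Benoist and Daniilidis~\cite{BD} used this idea to refine Rockafellar's integration formula.

\begin{lemma}\label{lem:exposed}
Let $M$ be maximal monotone and $2$-monotone, and suppose that $\Omega=\dom(M)\times\ran(M)$ is open.
\begin{enumerate}
\item If $\F_M$ has Fr\'echet derivative $z$ at $w\in\Omega$, then $z\in\Exp(M)$ and $\F_M(w)=A_z(w)$.
\item Every set $E$ with $\Exp(M)\subset E\subset M$ is pre-maximal monotone.
\end{enumerate}
\end{lemma}
\begin{proof}\quad
\begin{enumerate}
\item Let $z_k\in M$ be such that $\varepsilon_k=\F_M(w)-A_{z_k}(w)\to0$. For all $d$,
\[
[z_k-z,d]\leq\F_M(w+d)-\F_M(w)-[z,d]+\varepsilon_k=o(\|d\|)+\varepsilon_k.
\]
Taking the supremum over small spheres, we obtain $z_k\to z$. Since $M$ is closed, both assertions follow.
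\item By Lemma~\ref{lem:basic}, item {\it 1}, $\F_M$ is finite on $\Omega$. By the previous item, $\F_E=\F_M$ on a dense subset of $\Omega$. Both functions are continuous on $\Omega$, so they agree there. For $z\in M$, the convex function $\F_E-A_z$ vanishes at $z$ and is non-negative on the neighborhood $\Omega$ of $z$, hence everywhere. Thus $\F_E=\F_M$ and $E^\mu=M$.\qedhere
\end{enumerate}
\end{proof}

We can now prove that the sufficient condition in terms of ties is also necessary. The hypotheses hold, for every $p$, when $M=\partial f$ and both $f$ and its conjugate are finite and continuous.

\begin{theorem}\label{teo:main}
Let $X$ be reflexive and $p\in\N\cup\{\infty\}$. Let $M:X\tos X^*$ be maximal monotone and $(p+1)$-monotone, with open domain and range. For $T\subset M$, the following are equivalent:
\begin{enumerate}
\item $T$ is pre-maximal $p$-monotone.
\item $T^{[p]}$ is pre-maximal monotone.
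\item $\Exp(M)\subset T^{[p]}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:exposed} and Proposition~\ref{pro:ties} give {\it 3} $\to$ {\it 2} and {\it 2} $\to$ {\it 1}.

To prove {\it 1} $\to$ {\it 3}, assume that $T^{\mu_p}=M$. By Lemma~\ref{lem:basic}, $\F_{T,p}$ is finite, hence continuous, on an open set containing $M$. If $\F_{T,p}<\Pi$ at some point, that point would lie in $M$, and so would a ball around it. A ball is not monotone, so
\begin{equation}\label{eq:above}
\F_{T,p}\geq\Pi\quad\text{on }X\times X^*.
\end{equation}

Let $w$ expose $z\in M$. After a translation we may assume that $z=0$. Then
\[
\psi(u)=\Pi(w-u)-\Pi(w)=\Pi(u)-[w,u]
\]
is non-negative on $M$, and a sequence in $M$ along which $\psi$ tends to $0$ must tend to $0$.

For $s\in(0,1)$, \eqref{eq:above} provides a cycle $\gamma_s$ in $T$, of length at most $p$, with $S(sw,\gamma_s)\geq-s^2$. Write
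\[
e_s=e(\gamma_s)=(a_s,a_s^*),\qquad c_s=-S(0,\gamma_s)=\Pi(e_s)-S(\gamma_s).
\]
Here $c_s\geq0$, since $(0,\gamma_s)$ is a cycle in $M$ of length at most $p+1$. By \eqref{eq:insert}, $S(sw,\gamma_s)=-c_s+s[w,e_s]-s^2\Pi(w)$. So, with $K=1+|\Pi(w)|$,
\begin{equation}\label{eq:cs}
0\leq c_s\leq s[w,e_s]+Ks^2.
\end{equation}
As $M$ is $(p+1)$-monotone, Lemma~\ref{lem:basic}, item {\it 2}, applies to $(0,\gamma_s)$ and yields
\begin{equation}\label{eq:split}
G_M(a_s,0)\leq c_s,\qquad G_M(0,a_s^*)\leq c_s.
\end{equation}
By Lemma~\ref{lem:coercive}, there is a constant $L$ with $\|e_s\|\leq L(1+c_s)$. Inserting this in \eqref{eq:cs}, we find that, as $s\to0$,
\[
c_s\to0,\qquad e_s\text{ stays bounded},\qquad\liminf\,[w,e_s]\geq0.
\]

By \eqref{eq:BR} and \eqref{eq:split}, there are $u_s,v_s\in M$ within distance $\sqrt{c_s}$ of $(a_s,0)$ and $(0,a_s^*)$, respectively. Since $e_s$ is bounded, $\Pi(u_s)$ and $\Pi(v_s)$ tend to $0$. Also $u_s+v_s-e_s\to0$. Therefore
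\[
\psi(u_s)+\psi(v_s)=-[w,e_s]+o(1).
\]
Both terms on the left are non-negative, so both tend to $0$. It follows that $u_s\to0$ and $v_s\to0$. Hence $e_s\to0$ and $S(\gamma_s)=\Pi(e_s)-c_s\to0$, that is, $0\in T^{[p]}$.
\end{proof}

\begin{corollary}\label{cor:smooth}
In the setting of Theorem~\ref{teo:main}, suppose that $M$ or $M^{-1}$ is single-valued and norm continuous on its domain. Then $T$ is pre-maximal $p$-monotone if, and only if, it is pre-maximal monotone.
\end{corollary}
\begin{proof}
Let $\gamma_k$ be cycles in $T$ with $e(\gamma_k)\to z\in T^{[p]}\subset M$. If $M$ is continuous, their first terms converge to $z$. If $M^{-1}$ is continuous, their last terms do. Thus $T^{[p]}=\overline T$, which has the same monotone polar as $T$.
\end{proof}

For instance, let $f$ be a Fr\'echet differentiable convex function on $X$ whose gradient has open range. If the values of $\nabla f$ on a set determine $f$, up to a constant, among lower semicontinuous convex functions, then they determine $\nabla f$ among \emph{all} maximal monotone operators.

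\subsection{The finite dimensional case}

A \emph{corner} of a maximal monotone operator $M$ is a point $(x,x^*)\in M$ such that $x^*$ is an extreme point of $M(x)$ and $x$ is an extreme point of $M^{-1}(x^*)$. Every exposed point is a corner, because $\Pi(w-\cdot)$ is affine in each variable separately.

\begin{theorem}\label{teo:finite}
Let $p\in\N$ and let $M:\R^d\tos\R^d$ be maximal monotone and $(p+1)$-monotone, with open domain and range. A closed set $T\subset M$ is pre-maximal $p$-monotone if, and only if, every corner of $M$ has a chain of length at most $p$.
\end{theorem}
\begin{proof}
Sufficiency follows from Proposition~\ref{pro:ties}, item {\it 2}, and Theorem~\ref{teo:main}. For necessity, since $T^{[p]}$ is closed, it is enough to show that corners lie in $\overline{\Exp(M)}$ and that $p$-ties have chains of length $p$.

Consider a corner, which we may take to be $0$. As $\F_M\geq A_0=0$ and $\F_M(0)=0$, we have $0\in\partial\F_M(0)$. At an interior point of the domain, the subdifferential is the convex hull of the limits of nearby gradients \cite[Theorem~25.6]{Rbook}. So $0=\sum_j\lambda_jz_j$, a finite convex combination with $\lambda_j>0$, where each $z_j=(y_j,y_j^*)$ is a limit of gradients of $\F_M$ at points tending to $0$. By Lemma~\ref{lem:exposed}, item {\it 1}, $z_j\in\overline{\Exp(M)}$ and
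\[
0=\F_M(0)=A_{z_j}(0)=-\Pi(z_j)=S(0,z_j).
\]
Lemma~\ref{lem:basic}, item {\it 3}, gives $y_j\in M^{-1}(0)$ and $y_j^*\in M(0)$. Since $0$ is a corner, every $z_j$ is $0$. Hence $0\in\overline{\Exp(M)}$.

Now let $z\in T^{[p]}$, with cycles $\gamma_k=((x_{i,k},x_{i,k}^*))_i$ as in the definition. By repeating terms we may assume that they have length $p$. Lemma~\ref{lem:coercive} and the lower semicontinuity of $G_M$ imply the following: if $G_M(y_k,y_k^*)\to0$, and either $y_k$ converges in $\dom(M)$ or $y_k^*$ converges in $\ran(M)$, then a subsequence of $(y_k,y_k^*)$ converges to a point of $M$. We know that $x_{1,k}$ converges in $\dom(M)$. In view of Lemma~\ref{lem:basic}, item {\it 2}, we can apply this remark successively to
\[
(x_{1,k},x_{1,k}^*),\ (x_{2,k},x_{1,k}^*),\ (x_{2,k},x_{2,k}^*),\ \ldots,\ (x_{p,k},x_{p,k}^*).
\]
A subsequence of $\gamma_k$ then converges and, as $T$ is closed, its limit is a chain for $z$.
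\end{proof}

Connectivity of an auxiliary graph is a known tool for proving uniqueness of potentials in optimal transport, a question akin to the case $p=\infty$; see~\cite{Ford}. Theorem~\ref{teo:finite} shows that each finite order detects the lengths of the connecting walks.

The next two examples show that, in Theorem~\ref{teo:main}, the order $p+1$ cannot be lowered to $p$, and the openness assumption cannot be removed.

\begin{example}
Let $2\leq p<\infty$ and let $M$ be the rotation of $\R^2=\C$ by the angle $\theta=\pi/(p+1)$. It is $p$-monotone~\cite{As,BBBRW}. Let $T$ be its restriction to $\{|x|\geq1\}$. The cycle in $M$ over a positively oriented regular $(p+1)$-gon has zero sum, because $(\exp(2\mathrm{i}\theta)-1)\exp(-\mathrm{i}\theta)$ is purely imaginary. Given $(y,y^*)\in T^{\mu_p}$ and any vector $d$ of large norm, take such a polygon with first vertices $y$ and $y+d$. All its vertices other than $y$ lie in $\dom(T)$, so $\inner{d}{y^*-My}\leq0$. Hence $y^*=My$, and $T$ is pre-maximal $p$-monotone. However, $T^{[p]}=T$ as in Corollary~\ref{cor:smooth}, and $T$ is not pre-maximal monotone, by Theorem~\ref{teo:finite} with order $1$.
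\end{example}

\begin{example}
Let $g(s)=s/\sqrt{1+s^2}$, let $N$ be the normal cone operator of $(-\infty,0]$, and consider the subdifferential $M(s,u)=\{g(s)\}\times N(u)$. Let
\[
T_0=\{((s,u),(g(s),0))\::\:s\in\R,\ u\leq0\},\qquad z_k=((k^3,0),(g(k^3),k^2)),
\]
and $T=T_0\cup\{z_k\::\:k\in\N\}$. For $z_k'=((k,0),(g(k),0))$ we have $S(z_k',z_k)=O(k)$, since $1-g(k)\leq1/(2k^2)$. If $w=((s,u),(s^*,u^*))$, then \eqref{eq:insert} gives $S(w,z_k',z_k)=uk^2+O(k)$. So $w\in T^{\mu_2}$ forces $u\leq0$, and then $w\in T_0^\mu$ forces $s^*=g(s)$ and $u^*\in N(u)$. Thus $T$ is pre-maximal $2$-monotone. On the other hand, a point of $M$ whose second component lies in $\overline{\ran(T)}$ belongs to $T$, so $T^{[2]}=T$. This set is not pre-maximal monotone, as $((0,\frac12),(0,0))\in T^\mu\setminus M$.
\end{example}

\section{On cyclically monotone operators}\label{sec:cyclic}

A cyclically monotone operator $T$ is contained in a subdifferential. By Proposition~\ref{pro:ties}, item {\it 3}, the set of orders at which $T$ is pre-maximal is therefore either empty, as it is for a single point, or of the form $\{p\::\:k\leq p\leq\infty\}$. There is no other restriction.

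\begin{theorem}\label{teo:threshold}
For each $k\in\N\cup\{\infty\}$ there is a cyclically monotone operator on $\R^2$ which is pre-maximal $p$-monotone exactly when $p\geq k$.
\end{theorem}
\begin{proof}
Let $\varphi$ be the piecewise affine interpolation of $s^2/2$ at the integers, and let $M$ be the subdifferential of $(s,u)\mapsto\varphi(s)+\varphi(u)$. Its domain and range are $\R^2$. Identify each unit square of the lattice $\Z^2$ with its center. The corners of $M$ are the pairs $(v,Q)$, where $Q$ is a square and $v$ is one of its vertices. Moreover, these are the only points of $M$ formed by a lattice point and a square.

Let $T$ be the closed set of all the corners, except those for which $v=(0,j)$ with $0<j<k$ and $Q$ lies in the right half-plane. Consider an omitted corner, with $Q=(\frac12,\eta)$ and $\eta=j\pm\frac12$. A chain for it is a walk $v=v_1,Q_1,\ldots,v_m,Q_m=Q$, and each of its $2m-1$ steps changes the second coordinate by $\frac12$. If $Q_l$ is the first square in the right half-plane, then $v_l=(0,n)$ with $n\leq0$ or $n\geq k$. Hence $m-\frac12\geq|j-n|+|n-\eta|$, and so
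\begin{equation}\label{eq:length}
m\geq\tfrac12+\min\{j+\eta,\;2k-j-\eta\}.
\end{equation}
Equality can be attained: follow the vertical axis through the squares on its left until reaching $(0,0)$ or $(0,k)$, cross there, and return through the squares on its right, using vertices with first coordinate $1$.

If $k=1$, no corner is omitted. If $2\leq k<\infty$, then $j+\eta$ takes the values $\frac32,\frac52,\ldots,2k-\frac32$, and the largest value of the right side of \eqref{eq:length} is $k$. In both cases Theorem~\ref{teo:finite} gives the result. If $k=\infty$, the least lengths of the chains are finite but unbounded. Then $T$ is pre-maximal at no finite order, by Theorem~\ref{teo:finite}, but it is at order $\infty$, by Theorem~\ref{teo:main}.
\end{proof}

Linear operators behave differently, even without any assumption on their domain or on the space. The proof uses the auxiliary Hilbert space familiar from the theory of positive extensions~\cite{AN,ST}.

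\begin{theorem}\label{teo:linear}
Let $X$ be a Banach space and let $T:X\tos X^*$ be linear and cyclically monotone. If $T$ is pre-maximal $p$-monotone for some $p\in\N\cup\{\infty\}$, then it is so for every $p\geq2$.
\end{theorem}
\begin{proof}
Let $z=(a,a^*)$ and $z'=(b,b^*)$ belong to $T$. The sums of fine cycles along the curve $t\mapsto z\cos t+z'\sin t$ tend to $\pi(\inner{b}{a^*}-\inner{a}{b^*})$. Exchanging $z$ and $z'$, we see that this number is zero. So $(z|z')=\inner{a}{b^*}$ is a symmetric non-negative form on $T$. Let $H$ be the Hilbert space obtained by factoring out its kernel and completing, and let $\hat z$ be the image of $z$ in $H$.

Let $D$ be the space of those $x\in X$, and $D_*$ the space of those $x^*\in X^*$, for which there is $\alpha(x)\in H$, respectively $\beta(x^*)\in H$, with
\[
\inner{x}{a^*}=(\alpha(x)|\hat z),\qquad\inner{a}{x^*}=(\beta(x^*)|\hat z),\qquad\forall\,z=(a,a^*)\in T.
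\]
For $z=(a,a^*)\in T$ we have $\alpha(a)=\beta(a^*)=\hat z$. Hence the bilinear form
\[
r(x,x^*)=\inner{x}{x^*}-(\alpha(x)|\beta(x^*)),\qquad(x,x^*)\in D\times D_*,
\]
vanishes when $x\in\dom(T)$ or $x^*\in\ran(T)$.

If $w=(x,x^*)\in T^{\mu_2}$, the cycles $(w,z,0)$ and $(w,0,z)$ show that $\inner{a}{x^*}$ and $\inner{x}{a^*}$ are at most $\Pi(w)+|\hat z|^2$. By scaling $z$, both functionals are bounded by a multiple of $|\hat z|$, so $w\in D\times D_*$. Next, take any $w\in D\times D_*$ and $z_1,\ldots,z_p\in T$. Let $d_0,\ldots,d_p$ be the successive increments of $\alpha(x),\hat z_1,\ldots,\hat z_p,\alpha(x)$. Then
\[
S(w,z_1,\ldots,z_p)=-r(w)+(\beta(x^*)-\alpha(x)\,|\,d_0)-\frac12\sum_{i=0}^p|d_i|^2.
\]
By density, the supremum may be taken over all $d_i\in H$ with zero sum. Given $d_0$, the least value of $\sum|d_i|^2$ is $(1+1/p)|d_0|^2$. Therefore, for $2\leq p\leq\infty$,
\[
T^{\mu_p}=\left\{(x,x^*)\in D\times D_*\::\:r(x,x^*)\geq\frac{|\alpha(x)-\beta(x^*)|^2}{2(1+1/p)}\right\}.
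\]

If $r=0$, all these polars equal $\{\alpha(x)=\beta(x^*)\}$. For points $(x,x^*)$, $(y,y^*)$ of this set, $\inner{x}{y^*}=(\alpha(x)|\alpha(y))$. So the set is cyclically monotone, and $T$ is pre-maximal at every order $p\geq2$.

If $r\neq0$, choose $(x,x^*)$ with $r(x,x^*)=1$. Subtracting elements of $\dom(T)$ and $\ran(T)$, we may assume that $|\alpha(x)|,|\beta(x^*)|\leq1/3$. Then $w=(x,2x^*)$ and $w'=(2x,x^*)$ lie in $T^{\mu_\infty}$, while $\Pi(w-w')=-\inner{x}{x^*}<0$. Thus no polar of $T$ is monotone.
\end{proof}

\begin{remark}
For a densely defined non-negative symmetric operator $T$ on a Hilbert space, both starting orders have a classical meaning.

First, $T$ is pre-maximal monotone exactly when it is essentially self-adjoint. In that case $\overline T$ is maximal monotone. Otherwise $T^*u=-u$ for some $u\neq0$, and $(u,u)$ belongs to $T^\mu$ but not to the Friedrichs extension.

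Second, $T$ is pre-maximal $2$-monotone exactly when its Friedrichs and Kre\u{\i}n--von Neumann extensions coincide. Necessity is clear, as both are maximal $2$-monotone. Conversely, by~\cite{AN}, the closed form of the latter extension is $|\alpha(x)|^2$, with domain $D$. If the two coincide, $\dom(T)$ is a core for this form, and $r=0$ by continuity.

For example, $-\Delta$ on $C_c^\infty(\R^2\setminus\{0\})\subset L^2(\R^2)$ has many self-adjoint extensions, only one of which is non-negative \cite[Chapter~I.5]{AGHH}. It is therefore pre-maximal exactly at the orders $p\geq2$.
\end{remark}

\section{Raising the order}\label{sec:raising}

We now turn to $p$-monotone operators that are not assumed to have an extension which is both maximal monotone and $p$-monotone. The division into two cases in the next proof comes from the theory of pre-maximal monotone operators~\cite{MAS,MLS}. Terms of a cycle are replaced one at a time also in \cite[Lemma~2.4]{BC21}.

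\begin{theorem}\label{teo:one}
Let $X$ be a Banach space. If $T:X\tos X^*$ is $p$-monotone and pre-maximal monotone, then $T$ is pre-maximal $p$-monotone and $T^{\mu_p}=T^\mu$.
\end{theorem}
\begin{proof}
Assume $p\geq2$. By Proposition~\ref{pro:ties}, it suffices to show that the maximal monotone operator $M=T^\mu$ is $p$-monotone.

Suppose first that $\F_T\geq\Pi$. For $z\in M$, any $w$, and $s\in(0,1)$, convexity gives
\[
(1-s)\Pi(z)+s\F_T(w)\geq\Pi(z+s(w-z))=\Pi(z)+s[z,w-z]+s^2\Pi(w-z).
\]
Subtracting $(1-s)\Pi(z)$, dividing by $s$ and letting $s\to0$, we get $\F_T(w)\geq[z,w]-\Pi(z)$. Hence $G_T=G_M$. By \eqref{eq:insert}, for every cycle $\gamma$ in $X\times X^*$,
\[
\sup_{w\in M}S(w,\gamma)=S(\gamma)+G_M(e(\gamma))=\sup_{w\in T}S(w,\gamma).
\]
So the terms of a cycle in $M$ with positive sum can be replaced successively by points of $T$, keeping the sum positive. Thus $M$ is $p$-monotone.

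Suppose now that $\F_T(z)<\Pi(z)$ for some $z$. If $\F_T$ is finite at $w$ and $w'$, then $z+s(w-z)$ and $z+s(w'-z)$ lie in $M$ for small $s>0$, and so $\Pi(w-w')\geq0$. By Lemma~\ref{lem:basic}, item {\it 1}, $\dom(T)\times\ran(T)$ is then monotone. This forces $\inner{x-y}{x^*-y^*}=0$ for all $x,y\in\dom(T)$ and $x^*,y^*\in\ran(T)$, so every cycle in $T$ has zero sum. Hence $T$ is contained in a subdifferential, which must be $M$.
\end{proof}

No order other than $1$ has this property. The counterexample is built from a convex potential that is defined locally on a ring and increases by a small constant on each turn.

\begin{theorem}\label{teo:fail}
For each integer $p\geq3$ there is a $p$-monotone operator on $\R^2$ which is pre-maximal $q$-monotone for $2\leq q<p$, but is not pre-maximal $p$-monotone.
\end{theorem}
\begin{proof}
\emph{Step 1: a ring of discs.} Identify $\R^2$ with $\C$, and let $n=p+1\geq4$. For $j$ modulo $n$ and $\varepsilon>0$, set
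\[
c_j=\exp(2\pi\mathrm{i}j/n),\qquad b_j=\tfrac12(c_j+c_{j+1}),\qquad b_j^\pm=(1\pm\varepsilon)b_j.
\]
Let $\Lambda$ consist of all the points $c_j$ and $b_j^\pm$. For $c\in\Lambda$, let $D_c$ be the closed disc with center $c$ and radius $r_c$, where
\[
r_{c_j}^2=\sin^2(\pi/n)+\varepsilon^2,\qquad r_{b_j^\pm}^2=\varepsilon^2|b_j|^2+\varepsilon^2.
\]
As $\varepsilon\to0$, the discs $D_{c_j}$ shrink to a necklace of discs tangent at the points $b_j$, and the other discs shrink to these points. Since $\sin(2\pi/n)>\sin(\pi/n)$, we can fix $\varepsilon\in(0,1)$ so small that:
\begin{itemize}
\item[(a)] no disc contains $0$, and the ray $\R_+c_j$ meets no disc other than $D_{c_j}$;
\item[(b)] $D_{c_j}$ and $D_{c_l}$ are disjoint unless $l-j\in\{0,\pm1\}$;
\item[(c)] $b_j$ lies only in the discs with centers $c_j,c_{j+1},b_j^+,b_j^-$.
\end{itemize}
Let $h(x)=|x|^2/2$ and $\varphi_c(x)=(r_c^2-|x-c|^2)/2$. Then $\ell_c=h+\varphi_c$ is affine, with gradient $c$. For the four centers in (c) we have $\varphi_c(b_j)=\varepsilon^2/2$, and consequently
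\begin{equation}\label{eq:four}
\ell_{c_j}+\ell_{c_{j+1}}=\ell_{b_j^+}+\ell_{b_j^-}.
\end{equation}

\emph{Step 2: the operators $M_t$.} Choose open discs $U_c\supset D_c$, centered at $c$, with $0\notin\overline{U_c}$. Let $B$ be a smooth, compactly supported vector field that equals $\mathrm{i}x/|x|^2$, the gradient of the argument, on each $U_c$. With $\Arg$ denoting the principal argument, define
\[
g_t(x)=h(x)+\max\Big(\{0\}\cup\{\varphi_c(x)-t\Arg(x/c)\::\:c\in\Lambda,\ x\in U_c\}\Big).
\]
From now on $t\geq0$ is small. Call $c$ \emph{active} at $x$ if its term attains the maximum. This can happen only in a compact subset of $U_c$ that does not depend on $t$, so $g_t(x)$ is jointly continuous. Let $M_t(x)$ be the convex hull of the active centers, together with $x+tB(x)$ when $g_t(x)=h(x)$. The relation $x^*\in M_t(x)$ is closed in $(t,x,x^*)$. The sets $M_t(x)-x$ are uniformly bounded, and reduce to $\{0\}$ outside a fixed ball. Also $g_0=\max\{h,\max_c\ell_c\}$ and $M_0=\partial g_0$.

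On $U_c$, the function $g_t+t\Arg(\cdot/c)$ is locally the maximum of $h+t\Arg(\cdot/c)$, which is convex for small $t$, and of affine functions with gradients in $\Lambda$. So it is convex on $U_c$, with subdifferential $M_t$. Therefore
\begin{equation}\label{eq:local}
\inner{y-x}{x^*}\leq g_t(y)-g_t(x)+t\Arg(y/x),\qquad x,y\in U_c,\ x^*\in M_t(x),
\end{equation}
with equality if $x^*=c$ and $c$ is active at both $x$ and $y$.

By (c), there are pairwise disjoint open discs $V_j$, centered at $b_j$ and independent of $t$, on which $g_t>h$ and only $c_j,c_{j+1},b_j^\pm$ can be active. Let $u_j=(c_{j+1}-c_j)/2$, which is orthogonal to $b_j$, and $v_j=b_j-(t\pi/n)u_j/|u_j|^2$. Computing $g_t+t\Arg(\cdot/b_j)$, we see that on $V_j$ the operator $M_t$ is the subdifferential of
\begin{equation}\label{eq:pyramid}
x\mapsto\inner{x}{b_j}+\max\big\{|\inner{x-v_j}{u_j}|,\ \varepsilon|\inner{x-v_j}{b_j}|\big\}.
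\end{equation}
Let $W_j$ be the open disc with center $b_j$ and half the radius of $V_j$, so that $v_j\in W_j$ for small $t$. Consider the open set
\[
O=\bigcup_jW_j\times\big(\C\setminus\{b_j^+,b_j^-\}\big).
\]

\emph{Step 3: for small $t>0$, a cycle in $M_t$ with positive sum and length at most $n$ has length $n$ and lies in $O$.} It suffices to show that, given $t_k\downarrow0$ and cycles $\gamma_k$ in $M_{t_k}$ with $S(\gamma_k)>0$ and common length $m\leq n$, we have $m=n$ and some $\gamma_k$ lies in $O$. The sum of any cycle can be written as
\begin{equation}\label{eq:quadratic}
-\frac12\sum_i|x_{i+1}-x_i|^2+\sum_i\inner{x_{i+1}-x_i}{x_i^*-x_i}.
\end{equation}
Hence each $\gamma_k$ has a vertex in the fixed ball of Step 2, and the steps $x_{i+1}-x_i$ are uniformly bounded. Passing to a subsequence, $\gamma_k$ converges to a cycle $\gamma=((x_i,x_i^*))_i$ in $\partial g_0$ with $S(\gamma)\geq0$. All the subgradient inequalities along $\gamma$ are then equalities. So $g_0$ is affine on the segment from $x_i$ to $x_{i+1}$, and $x_i^*$ is a subgradient at each of its points.

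If such a segment is not a point, then $g_0>h$ on its relative interior, by the strict convexity of $h$. Some $\ell_c$ thus agrees with $g_0$ at an interior point, hence on the whole segment, which therefore lies in $D_c$. Consequently, either every side of the closed polygon $P$ with vertices $x_i$ lies in one of the discs, or $P$ is a single point outside all of them. In the second case, for large $k$, the terms of $\gamma_k$ have the form $(x,x+t_kB(x))$. The second sum in \eqref{eq:quadratic} is then at most $t_kn\operatorname{Lip}(B)$ times the sum of the squared steps. This gives $S(\gamma_k)\leq0$ for large $k$, which is false.

So, for large $k$, \eqref{eq:local} applies to each step of $\gamma_k$. Adding, we find that $S(\gamma_k)$ is at most $2\pi t_k$ times the winding number of its polygon around $0$, which is eventually that of $P$. Hence $P$ meets every ray from $0$. Given $j$, choose by (a) a ray close to $\R_+c_j$ that avoids the vertices of $P$ and every disc except $D_{c_j}$. It meets some side of $P$ at a relative interior point $y$, where $g_0(y)>h(y)$ and thus $\partial g_0(y)=\{c_j\}$. So $x_i^*=c_j$ for some $i$. It follows that $m=n$ and that the $x_i^*$ are the points $c_j$ in some order.

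Each $c_j$ is active at an interior point of the corresponding side, hence at both its ends. Thus $x_{i-1}^*$ and $x_i^*$ are both active at $x_i$. By (b), they are $c_j$ and $c_{j+1}$ for some $j$. By \eqref{eq:four}, $b_j^+$ and $b_j^-$ are active there as well, which forces $x_i=b_j$. Therefore $\gamma$ lies in $O$, and so does $\gamma_k$ for large $k$.

\emph{Step 4: conclusion.} Fix a small $t>0$, and let $M=M_t$ and $T=M\setminus O$. By Step 3, $M$ is $(p-1)$-monotone, and in particular $2$-monotone. It is maximal monotone, being monotone and upper semicontinuous on $\R^2$ with non-empty compact convex values. It is coercive, so its range is $\R^2$.

Away from $v_j$, the subdifferential of \eqref{eq:pyramid} is constant along the rays from $v_j$. Hence the only corners of $M$ outside $T$ are the points $(v_j,c)$ with $c\in\{c_j,c_{j+1}\}$. For such a point, take $y\in V_j\setminus W_j$ on the ray from $v_j$ along which both $c$ and $b_j^+$ are active. Then $((v_j,b_j^+),(y,c))$ is a chain of length $2$ for $(v_j,c)$. Thus $\Exp(M)\subset T^{[2]}$. By Lemma~\ref{lem:exposed} and Proposition~\ref{pro:ties}, $T$ is pre-maximal $q$-monotone for $2\leq q\leq p-1$.

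Again by Step 3, a cycle in $M$ of length at most $p+1$ with a term in $T$ has non-positive sum. So $T$ is $p$-monotone and $M\subset T^{\mu_p}$. However, by the equality case of \eqref{eq:local}, the cycle $((v_j,c_{j+1}))_{j=1}^n$ in $M$ has sum $t\sum_j\Arg(v_{j+1}/v_j)=2\pi t>0$. Therefore $T^{\mu_p}$ is not $p$-monotone.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGHH}
S.~Albeverio, F.~Gesztesy, R.~H{\o}egh-Krohn, and H.~Holden.
\newblock {\em Solvable Models in Quantum Mechanics}.
\newblock Springer, New York, 1988.

\bibitem{ADDJS}
I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares.
\newblock On sparse spanners of weighted graphs.
\newblock {\em Discrete Comput. Geom.}, 9:81--100, 1993.

\bibitem{AN}
T.~Ando and K.~Nishio.
\newblock Positive selfadjoint extensions of positive symmetric operators.
\newblock {\em T\^ohoku Math. J.}, 22:65--75, 1970.

\bibitem{As}
E.~Asplund.
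\newblock A monotone convergence theorem for sequences of nonlinear mappings.
\newblock In {\em Nonlinear Functional Analysis}, Proc. Sympos. Pure Math. 18, Part 1, pages 1--9. Amer. Math. Soc., 1970.

\bibitem{BBBRW}
S.~Bartz, H.~H. Bauschke, J.~M. Borwein, S.~Reich, and X.~Wang.
\newblock Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative.
\newblock {\em Nonlinear Anal.}, 66(5):1198--1223, 2007.

\bibitem{BD}
J.~Benoist and A.~Daniilidis.
\newblock Subdifferential representation of convex functions: refinements and applications.
\newblock {\em J. Convex Anal.}, 12:255--265, 2005.

\bibitem{BH}
H.~Brezis and A.~Haraux.
\newblock Image d'une somme d'op\'erateurs monotones et applications.
\newblock {\em Israel J. Math.}, 23:165--186, 1976.

\bibitem{BC}
O.~Bueno and J.~Cotrina.
\newblock Remarks on $p$-monotone operators.
\newblock arXiv:1712.10119, 2017.

\bibitem{BC21}
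O.~Bueno and J.~Cotrina.
\newblock On the construction of maximal $p$-cyclically monotone operators.
\newblock {\em J. Convex Anal.}, 28(4):1171--1186, 2021. Numbering as in arXiv:1912.02865.

\bibitem{Ford}
W.~Ford.
\newblock Quantitative uniqueness of Kantorovich potentials.
\newblock arXiv:2603.29595, 2026.

\bibitem{MAS}
M.~Marques Alves and B.~F. Svaiter.
\newblock Maximal monotone operators with a unique extension to the bidual.
\newblock {\em J. Convex Anal.}, 16(2):409--421, 2009.

\bibitem{MLS}
J.~E. Mart\'inez-Legaz and B.~F. Svaiter.
\newblock Monotone operators representable by l.s.c.\ convex functions.
\newblock {\em Set-Valued Anal.}, 13(1):21--46, 2005.

\bibitem{Ph}
R.~R. Phelps.
\newblock {\em Convex Functions, Monotone Operators and Differentiability}.
\newblock Lecture Notes in Math. 1364. Springer, second edition, 1993.

\bibitem{Rbook}
R.~T. Rockafellar.
\newblock {\em Convex Analysis}.
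\newblock Princeton University Press, 1970.

\bibitem{R70}
R.~T. Rockafellar.
\newblock On the maximal monotonicity of subdifferential mappings.
\newblock {\em Pacific J. Math.}, 33:209--216, 1970.

\bibitem{ST}
Z.~Sebesty\'en and Z.~Tarcsay.
\newblock Extensions of positive symmetric operators and Krein's uniqueness criteria.
\newblock arXiv:2209.00318, 2022.

\bibitem{Si}
S.~Simons.
\newblock {\em From Hahn--Banach to Monotonicity}.
\newblock Lecture Notes in Math. 1693. Springer, second edition, 2008.

\end{thebibliography}

\end{document}
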